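# Convergence of a nonmonotone SQP method with high-order corrections under Hölder error bounds and the Guignard constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Zhang, Wang and Shao proved that a sequential quadratic programming (SQP) method without a penalty function or a filter has an accumulation point that is a Karush–Kuhn–Tucker (KKT) point, an infeasible stationary point, or a feasible point violating the relaxed constant positive linear dependence condition. We construct a method of this type for which Guignard's constraint qualification, the weakest possible one, suffices in the presence of a Hölder error bound. Assume that the iterates are bounded, that the model matrices are bounded and uniformly positive definite, and that the method is not trapped by infeasible stationary points. If the data are $C^p$ and corrections of order $p$ are used, then every accumulation point with an error bound of exponent $\gamma\ge1/p$ is stationary of order $\gamma p$. It is therefore a KKT point under Guignard's condition. For analytic data and unrestricted order, every accumulation point is a local minimizer. For data with Lipschitz gradients, the exponent $1/2$, which is typical of complementarity constraints, is reached using only gradients, linear programs and convex quadratic programs. The corrections require either global minimization of polynomial models or a number of linear programs that is exponential in the dimension. We show that the underlying task is NP-hard, and we determine the error bound exponent at which a dimension-free evaluation bound ceases to exist. Superlinear convergence is retained when the iterates converge to a point satisfying the strict MFCQ and second-order sufficiency and a Dennis–Moré condition holds.

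**Keywords** Sequential quadratic programming · Guignard constraint qualification · Hölder error bound · B-stationarity · Evaluation complexity

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60

## 1 Introduction

We study the problem

$$
(NLP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,
$$

where $\mathcal E$ and $\mathcal I$ are finite and all functions are continuously differentiable.

The strength of a global convergence theorem for (NLP) depends on the constraint qualification needed to show that a limit point is a KKT point. Shen, Zhang, Wang and Shao [24] combined the subproblem of Burke and Han [8] with a nonmonotone acceptance rule that uses neither a penalty function nor a filter. Their main result [24, Theorem 4.2] gives an accumulation point that is a KKT point, an infeasible stationary point, or a feasible point at which the relaxed constant positive linear dependence condition (RCPLD) [4] fails.

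Weaker conditions have been used since. Shen, Zhang and Liu [23] analyzed a stabilized filter SQP method under the cone-continuity property (CCP) of [5]. Andreani, Haeser, Prado and Secchin [3] treated an augmented Lagrangian method under the Lipschitz error bound, and the limit points of that method were characterized in [1]. The Lipschitz error bound, CCP and the other strict constraint qualifications of [6] all imply Abadie's condition. They therefore exclude a system as simple as $x_1,x_2\ge0$, $x_1x_2\le0$ at the origin. This restriction reflects a real failure: Example 6.1 shows that the quadratic penalty method and the method of [24] can converge to a non-KKT point of this system, although Guignard's condition holds there.

Methods that go beyond Abadie's condition usually have direct access to the feasible set. For complementarity constraints, the methods of [14, 15] keep the complementarity structure in their subproblems. Olikier and Waldspurger [19] proved that the projected gradient method accumulates at B-stationary points of any closed set, given exact projections. Cartis, Gould and Toint [9] obtain high-order stationarity by minimizing Taylor models over the exact feasible set. One can also solve nonlinear subproblems globally [7], which for black-box data amounts to exhaustive search.

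Here we use only local models of the problem functions. Our results are the following, under the assumptions of Sect. 4.

1. Either the method is trapped by infeasible stationary points, or every accumulation point of its major iterates is an approximate KKT point, and hence a KKT point under RCPLD or CCP. In the latter case, with models of order $p$, every accumulation point having an error bound of exponent $\gamma\ge1/p$ is stationary of order $\gamma p$. It is thus a KKT point under Guignard's condition (Theorem 4.1).
2. A version using only gradients and convex subproblems covers $\gamma=1/2$ under the assumptions of [24]. Under RCPLD it also gives the second-order necessary condition on the whole critical cone (Corollary 4.1). For analytic data and unrestricted order, the accumulation points are local minimizers (Corollary 4.2).
3. Suppose the $p$th derivatives are Lipschitz and the error bound is uniform, with $\gamma>1/(p+1)$. From a feasible point, the new search step approaches an approximately B-stationary point in a number of evaluations that does not depend on the dimension (Theorem 6.1). For $\gamma=1/(p+1)$, every deterministic method needs exponentially many evaluations in the worst case (Theorem 6.2).

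The search step is expensive, and Theorem 6.3 shows that the task it performs is NP-hard. The contribution is theoretical, and we report no numerical experiments.

Section 2 collects definitions and Sect. 3 describes the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 contains the example and the complexity results, and Sect. 7 concludes.

**Notation** The norm $\|\cdot\|$ and all distances refer to the maximum norm, so that balls are cubes. Let $g_1,\dots,g_r$, $r\ge1$, be the functions $c_i$ $(i\in\mathcal E\cup\mathcal I)$ and $-c_i$ $(i\in\mathcal E)$. The constraint violation and the feasible set are

$$
h(x)=\max\{0,g_1(x),\dots,g_r(x)\},\qquad \mathcal D=\{x:h(x)=0\}.
$$

The Lagrangian is $L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$. A point $x$ is an *infeasible stationary point* if $h(x)>0$ and $0\in\partial h(x)=\operatorname{conv}\{\nabla g_j(x):g_j(x)=h(x)\}$.

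## 2 Preliminaries

For $x\in\mathcal D$, let $\mathcal T(x)$ be the Bouligand tangent cone to $\mathcal D$ at $x$. It is contained in the linearized cone

$$
\mathcal L(x)=\{d:\nabla g_j(x)^Td\le0\ \text{ whenever } g_j(x)=0\}.
$$

By Farkas' lemma, $x$ is a KKT point if and only if $-\nabla f(x)$ lies in the polar cone $\mathcal L(x)^\circ$. The critical cone is $\mathcal C(x)=\{d\in\mathcal L(x):\nabla f(x)^Td\le0\}$.

**Definition 2.1** *Abadie's condition* holds at $x\in\mathcal D$ if $\mathcal T(x)=\mathcal L(x)$. *Guignard's condition* holds if $\mathcal T(x)^\circ=\mathcal L(x)^\circ$.

Guignard's condition is the weakest condition on the constraints under which local minimality implies the KKT conditions for every differentiable objective [11].

**Definition 2.2** An *error bound of exponent* $\gamma\in(0,1]$ holds at $\bar x\in\mathcal D$ if, for some $\kappa>0$ and all $z$ near $\bar x$,

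$$
\operatorname{dist}(z,\mathcal D)\le\kappa\,h(z)^\gamma. \tag{2.1}
$$

For $C^2$ constraints, RCPLD implies (2.1) with $\gamma=1$ [4], and this in turn implies Abadie's condition. For analytic constraints, (2.1) holds at every feasible point with some $\gamma>0$ [17].

**Remark 2.1** Suppose the system contains complementarity constraints $G_i\ge0$, $H_i\ge0$, $G_iH_i\le0$. Then $|\min\{G_i,H_i\}|\le\max\{h,\sqrt h\}$. Hence (2.1) holds with $\gamma=1/2$ if each branch, obtained by imposing $G_i=0\le H_i$ or $H_i=0\le G_i$ for every $i$, has a Lipschitz error bound.

**Definition 2.3** A point $\bar x\in\mathcal D$ is *stationary of order* $a\ge1$ if, for every $\beta>0$,

$$
f(w)\ge f(\bar x)-\beta\|w-\bar x\|^a\qquad\text{for all } w\in\mathcal D \text{ sufficiently near }\bar x.
$$

It is *B-stationary* if $\chi(\bar x)=0$, where

$$
\chi(x)=\max\{-\nabla f(x)^Td:\ d\in\mathcal T(x),\ \|d\|\le1\}.
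$$

Stationarity of order $a$ implies stationarity of every lower order, and order one is equivalent to B-stationarity. A B-stationary point satisfying Guignard's condition is a KKT point.

**Definition 2.4** A point $y$ is an *$\varepsilon$-KKT point* if $h(y)\le\varepsilon$ and $\|\nabla_xL(y,\lambda)\|\le\varepsilon$ for some $\lambda$ such that, for all $i\in\mathcal I$, we have $\lambda_i\ge0$, and $\lambda_i=0$ if $c_i(y)<-\varepsilon$. A limit of $\varepsilon_k$-KKT points with $\varepsilon_k\to0$ is an *approximate KKT (AKKT) point*.

The $\varepsilon$-KKT property can be tested by one linear program. An AKKT point is feasible, and it is a KKT point under RCPLD [4] or, more generally, under CCP [5].

## 3 Algorithm

Major iteration $k$ has a tolerance $\varepsilon_k$ and a symmetric positive definite matrix $B_k$. It begins with the usual subproblem

$$
\mathrm{QP}(x_k)\qquad\min_d\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^Td\le0,\quad j=1,\dots,r.
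$$

It ends at an $\varepsilon_k$-KKT point that a search with corrections fails to improve.

### 3.1 The modified QP subproblem

Given $\tau>0$ and a point $y$, put $e(y)=\max\{h(y)-\tau,0\}$. We apply the phase I–phase II construction of Polak and He [20] to the relaxed constraint $h\le\tau$:

$$
\mathrm{MQP}(y)\quad
\begin{cases}
\min_{d,\zeta}& \zeta+\tfrac12d^TB_kd\\
\text{s.t.}&\nabla f(y)^Td-e(y)\le\zeta,\\
&g_j(y)+\nabla g_j(y)^Td-\tau-e(y)\le\zeta,\quad j=1,\dots,r.
\end{cases}
$$

The pair $(0,0)$ is feasible, so the optimal value is $-\theta$ for some $\theta\ge0$. The optimality conditions give multipliers $u_0,\dots,u_r\ge0$ with sum one such that

$$
B_kd=-u_0\nabla f(y)-\sum_{j\ge1}u_j\nabla g_j(y), \tag{3.1}
$$

$$
\theta=\tfrac12d^TB_kd+u_0e(y)+\sum_{j\ge1}u_j\big(\tau+e(y)-g_j(y)\big). \tag{3.2}
$$

Every term on the right of (3.2) is nonnegative.

### 3.2 The nonmonotone decrease conditions

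Fix $\sigma\in(0,1)$. The step size is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$
f(y+\alpha d)\le f(y)+e(y)-\sigma\alpha\theta,\qquad
\max_jg_j(y+\alpha d)\le\tau+e(y)-\sigma\alpha\theta. \tag{3.3}
$$

Thus $f$ may increase when $h(y)>\tau$, and $h$ may increase when $h(y)<\tau$.

### 3.3 The search with corrections

Let $\mathcal F$ be a finite family of functions, and let $p,N$ be positive integers. We define a point $\mathrm{Step}_{p,N}(z,\rho,\mathcal F)$ as follows.

- Divide the cube with center $z$ and radius $\rho$ into $N^n$ congruent closed subcubes.
- On each subcube, replace the members of $\mathcal F$ by their Taylor polynomials of degree $p$ at its center, and minimize the maximum of these polynomials globally over the subcube.
- Return a minimizer with the smallest model value among all subcubes.

For $p=1$ each subproblem is a linear program, similar to the one in [8]. The *model error* is the largest absolute difference, over all subcubes, between a member of $\mathcal F$ and its polynomial.

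**Algorithm 1** (Search from $y$ with tolerance $\tau\in(0,\frac12]$ and depth $K$)

The fixed parameters are a maximal order $\bar p\in\{1,2,\dots,\infty\}$ and positive integers $N_1\le N_2\le\cdots$. Put $G=1+\|\nabla f(y)\|_1$. For all integers $1\le i\le l\le K$ and $1\le p\le\min\{\bar p,K\}$, perform the following *trial* $(i,l,p)$.

1. Set $\Delta=2^{-i}$, $\delta=2^{-l}$ and $\rho=\delta/(2G)$.
2. Set $z=\mathrm{Step}_{p,N_i}\big(y,\Delta,\{f-f(y)+2\delta,\,g_1,\dots,g_r\}\big)$.
3. Set $\rho\leftarrow\rho/2$ and then $z\leftarrow\mathrm{Step}_{p,N_i}(z,\rho,\{g_1,\dots,g_r\})$. If $\rho>\tau$, repeat this step.
4. If $h(z)\le\tau$ and $f(z)\le f(y)-\delta$, report *success* and return $z$.

If no trial succeeds, report *failure*.

A trial calls Step at most $1+\log_2(1/\tau)$ times. Step 3 extends the second-order correction of SQP methods in the manner of the Lyusternik–Graves iteration. Starting every search from a fixed radius is a device also used in [14, 15, 19].

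### 3.4 The overall algorithm

**Algorithm 2** Choose $x_1\in\mathbb R^n$ and positive integers $K_k\to\infty$ with $K_k\le(k+1)/2$. For $k=1,2,\dots$, put $\varepsilon_k=2^{-k}$ and $\tau=\varepsilon_k/2$, choose $B_k$, and proceed as follows.

1. If $\mathrm{QP}(x_k)$ has a solution $d_k$ with $\|d_k\|\le\sqrt{\varepsilon_k}$, set $y=x_k+d_k$. Otherwise set $y=x_k$.
2. If $y$ is an $\varepsilon_k$-KKT point, go to step 4.
3. Solve $\mathrm{MQP}(y)$. If $\theta=0$, stop. Otherwise find $\alpha$ by (3.3), set $y\leftarrow y+\alpha d$, and go to step 2.
4. Call Algorithm 1 with $(y,\tau,K_k)$. On success, set $y\leftarrow z$ and go to step 2. On failure, set $x_{k+1}=y$ and end major iteration $k$.

We call steps 2–4 the *inner loop*.

The *first-order version* is the choice $\bar p=1$, $N_i\to\infty$. It uses only function values, gradients, linear programs and convex quadratic programs. One search solves at most $K_k^2N_{K_k}^n(k+2)$ linear programs, and $K_k$ and $N_i$ may grow arbitrarily slowly. By comparison, a grid resolving the tolerance $\varepsilon_k$ has about $2^{kn}$ points.

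## 4 Global convergence

We make the following assumptions.

- **(A1)** The points $x_k$ and $y$ of Algorithm 2 lie in a bounded set.
- **(A2)** The functions $f$ and $c_i$ are of class $C^{\bar p}$ and have locally Lipschitz gradients.
- **(A3)** The matrices $B_k$ are bounded and uniformly positive definite.

For $\bar p=1$ these correspond to the assumptions of [24], with $C^2$ relaxed to $C^{1,1}$. We begin with the inner loop.

**Lemma 4.1** *Let (A1)–(A3) hold. The step sizes in (3.3) exist and are bounded away from zero. If an inner loop stops in step 3, then $y$ is an infeasible stationary point. If an inner loop is infinite, all its accumulation points are infeasible stationary points.*

*Proof* By (3.1) the directions $d$ are bounded, so all trial points of the line search lie in a fixed compact convex set. For a constant $C$ and $0<\alpha\le1$, the constraints of $\mathrm{MQP}(y)$ and the inequality $g_j(y)\le\tau+e(y)$ give

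$$
f(y+\alpha d)\le f(y)+e(y)+\alpha\zeta+C\alpha^2\|d\|^2,\qquad
g_j(y+\alpha d)\le\tau+e(y)+\alpha\zeta+C\alpha^2\|d\|^2 .
$$

Since $\zeta=-\theta-\frac12d^TB_kd$, assumption (A3) shows that (3.3) holds for all $\alpha$ below a fixed positive number.

Consider an infinite inner loop. Once $e(y)=0$, it remains zero and $f(y)$ does not increase. A successful search produces $e(y)=0$ and lowers $f$ by at least $2^{-K_k}$. Hence step 4 is executed only finitely often, and afterwards no $y$ is an $\varepsilon_k$-KKT point. If $e(y)$ stays positive, each step lowers it by at least $\sigma\alpha\theta$. Otherwise each sufficiently late step lowers $f$ by at least $\sigma\alpha\theta$. In both cases $\theta\to0$, and so $d\to0$ by (3.2).

Take a subsequence with $y\to\bar y$ and $u\to\bar u$. By (3.1) and (3.2),

$$
\bar u_0\nabla f(\bar y)+\sum_{j\ge1}\bar u_j\nabla g_j(\bar y)=0,\qquad
\bar u_0e(\bar y)=0,\qquad
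g_j(\bar y)=\tau+e(\bar y)\ \text{ if } j\ge1,\ \bar u_j>0 .
$$

Suppose $\bar u_0>0$. Then $h(\bar y)\le\tau<\varepsilon_k$, and the multipliers $\bar u_j/\bar u_0$ show that all points near $\bar y$ are $\varepsilon_k$-KKT points. This is a contradiction.

Thus $\bar u_0=0$. Since $\tau+e(\bar y)\ge h(\bar y)$, every $j$ with $\bar u_j>0$ satisfies $g_j(\bar y)=h(\bar y)\ge\tau$. Therefore $\bar y$ is an infeasible stationary point. If the loop stops with $\theta=0$, the same argument applies with $\bar y=y$ and $\bar u=u$. □

The next lemma gives conditions under which a trial succeeds. They do not involve $\tau$, which is what allows us to pass to the limit later.

**Lemma 4.2** *Consider a trial $(i,l,p)$ from $y$, and let $Q$ be the cube with center $y$ and radius $2\Delta$. Let $\gamma\in(0,1]$ and $\gamma s\ge1$. Suppose that*

- (a) *$\|\nabla f\|_1\le G$ and (2.1) hold on $Q$;*
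- (b) *the model error of $\mathrm{Step}_{p,N_i}$ for $f,g_1,\dots,g_r$ is at most $\eta\rho^s$ on every cube of radius $\rho\le\Delta$ contained in $Q$;*
- (c) *$4\eta\Delta^s\le\delta$ and $4G\kappa(2\eta\Delta^s)^\gamma\le\delta$.*

*If some $w\in\mathcal D$ satisfies $\|w-y\|\le\Delta$ and $f(w)\le f(y)-2\delta$, then the trial succeeds, whatever the value of $\tau$.*

*Proof* Suppose that a cube as in (b) contains a point at which all members of $\mathcal F$ are nonpositive. Then the optimal model value is at most $\eta\rho^s$. Hence all members of $\mathcal F$ are at most $2\eta\rho^s$ at the point returned by Step.

Let $z_1$ be the point computed in step 2, and put $\rho_j=2^{-j-1}\delta/G$. The observation, applied with the point $w$, and condition (c) give

$$
f(z_1)\le f(y)-\tfrac32\delta,\qquad
\operatorname{dist}(z_1,\mathcal D)\le\kappa(2\eta\Delta^s)^\gamma\le\rho_1 .
$$

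Since $s\ge\gamma s\ge1$, $G\ge1$ and $\delta\le\Delta$, condition (c) also gives, for $0<\rho\le\Delta$,

$$
2\eta\rho^s\le\frac\delta2\cdot\frac\rho\Delta\le\rho,\qquad
\kappa(2\eta\rho^s)^\gamma\le\frac{\delta}{4G}\cdot\frac\rho\Delta\le\frac\rho2. \tag{4.1}
$$

Let $z_{j+1}$ be the correction of $z_j$, computed with radius $\rho_j$. All the cubes involved lie in $Q$, because $\sum_j\rho_j=\delta/(2G)\le\Delta/2$. If $\operatorname{dist}(z_j,\mathcal D)\le\rho_j$, the cube around $z_j$ contains a feasible point, so $h(z_{j+1})\le2\eta\rho_j^s$. By (2.1) and (4.1),

$$
h(z_{j+1})\le\rho_j,\qquad\operatorname{dist}(z_{j+1},\mathcal D)\le\rho_{j+1}.
$$

By induction these bounds hold for every correction. The last correction has $\rho_j\le\tau$, so the final point $z$ satisfies $h(z)\le\tau$. Finally, $f(z)\le f(z_1)+G\sum_j\rho_j\le f(y)-\delta$. □

We call a positive integer $s$ an *available order* at $\bar x$ in either of two cases:

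- $s\le\bar p$;
- $s=\bar p+1<\infty$, $N_i\to\infty$, and the derivatives of order $\bar p$ of $f$ and the $c_i$ are Lipschitz near $\bar x$.

We can now prove the main result.

**Theorem 4.1** *Let (A1)–(A3) hold. Then one of the following occurs.*

- (i) *Some inner loop stops at an infeasible stationary point, or is infinite and has only infeasible stationary points as accumulation points.*
- (ii) *The sequence $\{x_k\}$ is infinite, and every accumulation point $\bar x$ is an AKKT point. If an error bound of exponent $\gamma$ holds at $\bar x$, and $s$ is an available order at $\bar x$ with $\gamma s\ge1$, then $\bar x$ is stationary of order $\gamma s$. In that case $\bar x$ is B-stationary, and it is a KKT point whenever Guignard's condition holds at $\bar x$.*

*Proof* If some major iteration is not completed, Lemma 4.1 gives (i). Otherwise every $x_{k+1}$ is an $\varepsilon_k$-KKT point at which the search of depth $K_k$ has failed. In particular every accumulation point $\bar x$ is an AKKT point.

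Let $\gamma$ and $s$ be as in (ii), and put $a=\gamma s$ and $p=\min\{s,\bar p\}$. Choose a small cube $U$ centered at $\bar x$ on which (2.1) holds and $\|\nabla f(z)-\nabla f(z')\|_1\le1$ for all $z,z'\in U$. For $y\in U$ we then have

$$
\sup_U\|\nabla f\|_1\le G\le\bar G:=2+\|\nabla f(\bar x)\|_1 .
$$

There are numbers $\eta_i\to0$ such that the model error of $\mathrm{Step}_{p,N_i}$ is at most $\eta_i\rho^s$ on every cube of radius $\rho\le2^{-i}$ in $U$. If $s=p$, this follows from Taylor's theorem and the uniform continuity of the $p$th derivatives on $U$. If $s=p+1$ and $U$ is small enough, the error is at most $C(\rho/N_i)^s$, and we take $\eta_i=CN_i^{-s}$.

Suppose $\bar x$ is not stationary of order $a$. Then there are $\beta\in(0,1]$ and feasible points $w\ne\bar x$, arbitrarily near $\bar x$, such that

$$
f(w)\le f(\bar x)-\beta\|w-\bar x\|^a .
$$

For such a $w$, define $\Delta=2^{-i}$ and $\delta=2^{-l}$ by

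$$
\frac\Delta4<\|w-\bar x\|\le\frac\Delta2,\qquad
\frac\beta6\Big(\frac\Delta4\Big)^a<\delta\le\frac\beta3\Big(\frac\Delta4\Big)^a .
$$

For $w$ near $\bar x$ we have $1\le i\le l$ and $f(w)\le f(\bar x)-3\delta$. As $w\to\bar x$, we have $i\to\infty$. Since $s\ge a$, it follows that

$$
\frac{\eta_i\Delta^s}{\delta}\to0,\qquad
\frac{(2\eta_i\Delta^s)^\gamma}{\delta}=(2\eta_i)^\gamma\,\frac{\Delta^a}{\delta}\to0 .
$$

We may therefore fix one $w$ for which condition (c) of Lemma 4.2 holds with $\eta=\eta_i$ and with $\bar G$ in place of $G$, and for which the cube of radius $3\Delta$ around $\bar x$ lies in $U$.

For every $y$ sufficiently near $\bar x$, we have $\|w-y\|\le\Delta$ and $f(w)\le f(y)-2\delta$, and conditions (a)–(c) hold. By Lemma 4.2, the trial $(i,l,p)$ from $y$ succeeds for every $\tau$. Choose $k$ so that $x_{k+1}$ is such a point and $K_k\ge\max\{l,p\}$. Then the search from $x_{k+1}$ cannot have failed, which is a contradiction.

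Hence $\bar x$ is stationary of order $a\ge1$. The remaining assertions follow from Sect. 2. □

The first corollary uses the same problem information and the same kinds of subproblem as [24].

**Corollary 4.1** *Let (A1)–(A3) hold for the first-order version, and let $\bar x$ be an accumulation point in case (ii) of Theorem 4.1.*

- (a) *If an error bound of exponent $1/2$ holds at $\bar x$, then $\bar x$ is B-stationary, and it is a KKT point under Guignard's condition.*
- (b) *Suppose the data are $C^2$ and an error bound of exponent $1$ holds at $\bar x$, as it does under RCPLD. Then $\bar x$ is a KKT point, and for every $d\in\mathcal C(\bar x)$ some KKT multiplier $\lambda$ satisfies $d^T\nabla^2_{xx}L(\bar x,\lambda)d\ge0$.*

*Proof* The order $s=2$ is available, which gives (a). In (b), $\bar x$ is stationary of order two and satisfies Abadie's condition, so it is a KKT point.

Let $d\in\mathcal C(\bar x)$ and $J=\{j:g_j(\bar x)=0,\ \nabla g_j(\bar x)^Td=0\}$. Then $\nabla f(\bar x)^Td=0$, and every KKT multiplier of the system $g\le0$ is supported on $J$. With all derivatives taken at $\bar x$, consider the linear program

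$$
\min_v\ \nabla f^Tv+d^T\nabla^2f\,d\quad\text{s.t.}\quad\nabla g_j^Tv+d^T\nabla^2g_j\,d\le0,\quad j\in J .
$$

If $v$ is feasible, the point $\bar x+td+\frac12t^2v$ has violation $o(t^2)$ as $t\downarrow0$. It therefore lies within $o(t^2)$ of $\mathcal D$, and stationarity of order two shows that the objective value of $v$ is nonnegative.

The dual program maximizes $d^T\nabla^2_{xx}L(\bar x,\lambda)d$ over the nonempty set of KKT multipliers. By linear programming duality, it is unbounded or attains a nonnegative value. □

Part (a) applies to the systems of Remark 2.1, although the algorithm is not told about their structure. For comparison with (b), the second-order augmented Lagrangian method of [2] guarantees the weak second-order condition, and barrier methods can miss the condition on the whole critical cone [12].

**Corollary 4.2** *Let $f$ and the $c_i$ be real analytic, let $\bar p=\infty$, and let (A1) and (A3) hold. In case (ii) of Theorem 4.1, every accumulation point $\bar x$ is a local minimizer of (NLP). In particular it is a KKT point unless Guignard's condition fails there.*

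*Proof* An error bound holds at $\bar x$ [17], and every order is available. Hence $\bar x$ is stationary of every order.

Suppose $\bar x$ is not a local minimizer. Then it lies in the closure of the semianalytic set $\{w\in\mathcal D:f(w)<f(\bar x)\}$. The curve selection lemma [16] gives an analytic arc $w(t)$ with $w(0)=\bar x$ that lies in this set for small $t>0$. For some integer $\nu\ge1$ and constants $C,C'>0$, we have $f(w(t))\le f(\bar x)-Ct^\nu$ and $\|w(t)-\bar x\|\le C't$. This contradicts stationarity of order $\nu$. □

**Remark 4.1** If only B-stationarity is wanted, the search may be skipped, and counted as a failure, whenever the $\varepsilon_k$-KKT test is passed with a multiplier whose norm is below a fixed constant. A limit of such points is a KKT point, and hence B-stationary. The proof of Theorem 4.1 applies to all other accumulation points.

## 5 Local convergence

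We now show that the search does not interfere with fast convergence. This section verifies compatibility only. Local results without constraint qualifications are known for stabilized methods [23, 25].

- **(A4)** The data are $C^2$, the sequence $\{x_k\}$ converges to a KKT point $x^*$, and the strict MFCQ holds there. Thus the MFCQ holds and the multiplier $\lambda^*$ is unique.
- **(A5)** With $H=\nabla^2_{xx}L(x^*,\lambda^*)$, we have $d^THd>0$ for all $d\in\mathcal C(x^*)\setminus\{0\}$.
- **(A6)** $P_{\mathcal C(x^*)}\big((H-B_k)d_k\big)=o(\|d_k\|)$, where $P$ denotes the Euclidean projection.

Condition (A6) is the Dennis–Moré condition of [10]. The order of the terms $H$ and $B_k$ matters, since $\mathcal C(x^*)$ is only a cone. Unlike [24], we assume convergence of the whole sequence. The following lemma is essentially due to [10].

**Lemma 5.1** *Let (A3)–(A6) hold. Then $\mathrm{QP}(x_k)$ is consistent for large $k$, and $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$.*

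*Proof* Linear systems satisfying the MFCQ are stable under perturbation [21]. Hence $\mathrm{QP}(x_k)$ has feasible points that tend to zero. It follows that $\{d_k\}$ is bounded, and that every accumulation point $(d,B)$ of $\{(d_k,B_k)\}$ satisfies $d\in\mathcal L(x^*)$ and $\nabla f(x^*)^Td+\frac12d^TBd\le0$. Since $x^*$ is a KKT point, $d=0$. Thus $d_k\to0$. The QP multipliers $\lambda_k$, indexed by $\mathcal E\cup\mathcal I$, are bounded by the MFCQ and tend to $\lambda^*$ by uniqueness.

Put $\xi_k=x_k+d_k-x^*$ and $t_k=\|x_k-x^*\|+\|d_k\|$. Since $t_k\le2\|x_k-x^*\|+\|\xi_k\|$, it suffices to prove $\xi_k=o(t_k)$. If this is false, pass to a subsequence on which $\xi_k/t_k\to\xi\ne0$ and $J=\{i\in\mathcal I:\lambda_{k,i}>0\}$ is constant. The indices in $J$ are active at $x^*$, and they include all $i\in\mathcal I$ with $\lambda_i^*>0$. We have

$$
c_i(x_k)+\nabla c_i(x_k)^Td_k=c_i(x^*)+\nabla c_i(x^*)^T\xi_k+o(t_k).
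$$

Therefore $\xi\in\mathcal L(x^*)$, and $\nabla c_i(x^*)^T\xi=0$ for $i\in\mathcal E\cup J$. In particular $\xi\in\mathcal C(x^*)$. Stationarity in $\mathrm{QP}(x_k)$ gives

$$
H\xi_k+\sum_{i\in\mathcal E\cup J}(\lambda_{k,i}-\lambda_i^*)\nabla c_i(x^*)=(H-B_k)d_k+o(t_k).
$$

Multiply by $\xi^T/t_k$ and use the inequality $\xi^Tv\le\xi^TP_{\mathcal C(x^*)}(v)$, which holds for all $v$. By (A6) we obtain $\xi^TH\xi\le0$, contradicting (A5). □

**Theorem 5.1** *Let (A1)–(A6) hold. Then $x_{k+1}=x_k+d_k$ for all large $k$, and the convergence is Q-superlinear.*

*Proof* Under (A5), the following estimate holds for $(x,\lambda)$ near $(x^*,\lambda^*)$ [13]:

$$
\|x-x^*\|\le C\big(\|\nabla_xL(x,\lambda)\|+\|c_{\mathcal E}(x)\|+\|\min\{\lambda_{\mathcal I},-c_{\mathcal I}(x)\}\|\big).
$$

Each $x_k$ with $k\ge2$ is an $\varepsilon_{k-1}$-KKT point, and the corresponding multipliers tend to $\lambda^*$ by (A4). Hence $\|x_k-x^*\|=O(\varepsilon_k)$.

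By Lemma 5.1, $\|d_k\|=O(\varepsilon_k)$, so step 1 sets $y=x_k+d_k$ for large $k$. Moreover $\|y-x^*\|=o(\varepsilon_k)$, so $y$ is an $\varepsilon_k$-KKT point with multiplier $\lambda^*$.

If the search from $y$ succeeded, $f$ would not increase during the rest of the inner loop. We would then have $f(x_{k+1})\le f(y)-2^{-K_k}$. For large $k$ this is impossible, because $|f(x_{k+1})-f(y)|=O(2^{-k})$ and $K_k\le(k+1)/2$. Thus $x_{k+1}=y$, and Lemma 5.1 gives the rate. □

## 6 Degenerate examples and complexity

### 6.1 A degenerate problem

The following standard example (see [15]) shows that Corollary 4.1(a) does not hold for the algorithm of [24].

**Example 6.1** Minimize $(x_1-1)^2+(x_2-1)^2$ subject to $x_1,x_2\ge0$ and $x_1x_2\le0$.

At the origin, $\mathcal T$ is the union of the two nonnegative axes and $\mathcal L=\mathbb R^2_+$. So Guignard's condition holds, and Remark 2.1 gives an error bound of exponent $1/2$. The origin is not a KKT point. By Corollary 4.1, the major iterates of the first-order version cannot accumulate there.

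Now run Algorithm A of [24] with $B_k=I$ from $(t,t)$, where $t>0$ is small. Its subproblem gives $d=(-t/2,-t/2)$. This is an ascent direction for $f$, so only the test on the violation applies. That test accepts the unit step, which divides $h$ by four. The iterates therefore converge to the origin.

The stationary points $(t,t)$ of the quadratic penalty function with parameter $\rho$ satisfy $2(t-1)+\rho t^3=0$. They also converge to the origin as $\rho\to\infty$.

### 6.2 A dimension-free evaluation bound

An *evaluation* returns the values and the derivatives up to order $p$ of all problem functions at one point. Let $S$ be the set of points within distance one of $\{h\le1\}$. We use the following uniform assumption.

- **(B)** The bound (2.1) holds on $S$, and $f\ge f_{\rm low}$ on $S$. On every cube in $S$ we have $\|\nabla f(z)\|_1\le M$ and $\|\nabla f(z)-\nabla f(z')\|_1\le M\|z-z'\|$, and the Taylor remainders of degree $p$ of $f,g_1,\dots,g_r$ are at most $M\|z-z'\|^{p+1}$ in absolute value.

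**Theorem 6.1** *Let the data be $C^p$ and satisfy (B) with $\gamma>1/(p+1)$. Put $b=\min\{1,\gamma(p+1)-1\}$, and take $\bar p=p$ and $N_i\equiv1$. For each $\varepsilon\in(0,1)$ there are $K$ and $\tau$, depending only on $\varepsilon,M,\kappa,\gamma,p$, with the following property. Starting from $y_0\in\mathcal D$, apply Algorithm 1 repeatedly until it fails. This takes at most*

$$
C\big(1+f(y_0)-f_{\rm low}\big)\,\varepsilon^{-1-1/b}\log^3(2/\varepsilon)
$$

*evaluations, where $C$ depends only on $M,\kappa,\gamma,p$. The final point lies within distance $\varepsilon$ of a point $z\in\mathcal D$ with $\chi(z)\le\varepsilon$.*

*Proof* For a small constant $\beta\in(0,\frac12]$, choose powers $\Delta$ and $\delta$ of $1/2$ such that

$$
\tfrac12\beta\varepsilon^{1/b}<\Delta\le\beta\varepsilon^{1/b},\qquad
\tfrac1{12}\varepsilon\Delta<\delta\le\tfrac16\varepsilon\Delta .
$$

Then $\Delta^p\le\Delta\le\beta\varepsilon$ and $\Delta^{\gamma(p+1)-1}\le\beta^b\varepsilon$. Also $G\le1+M$. We can therefore choose $\beta$, depending only on $M,\kappa,\gamma,p$, so that $2M\Delta\le1$ and condition (c) of Lemma 4.2 holds with $s=p+1$ and $\eta=M$. Conditions (a) and (b) of that lemma then hold at every $y$ with $h(y)\le1$. Set

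$$
K=\max\{p,\log_2(1/\delta)\},\qquad
\tau=\min\Big\{\frac12,\Big(\frac{\delta}{4\kappa(1+M)}\Big)^{1/\gamma}\Big\}.
$$

Every success keeps $h\le\tau$ and lowers $f$ by at least $2^{-K}\ge2^{-p}\delta$. Every call uses at most $pK^2(2+\log_2(1/\tau))$ evaluations. This gives the stated count.

Let $y$ be the final point. By Lemma 4.2, every $w\in\mathcal D$ with $\|w-y\|\le\Delta$ satisfies $f(w)>f(y)-2\delta$. Let $z_0$ be a feasible point nearest to $y$. By the choice of $\tau$, we have $\|z_0-y\|\le\Delta/4$ and $f(z_0)\le f(y)+\delta$.

Let $z$ minimize $f+\varepsilon\|\cdot-z_0\|$ over $\{w\in\mathcal D:\|w-y\|\le\Delta\}$. Then

$$
\varepsilon\|z-z_0\|\le f(z_0)-f(z)<3\delta\le\varepsilon\Delta/2 ,
$$

so $\|z-y\|<\Delta\le\varepsilon$. Hence $z$ is a local minimizer of $f+\varepsilon\|\cdot-z_0\|$ on $\mathcal D$, which implies $\chi(z)\le\varepsilon$. □

If $p+1\ge2/\gamma$, the bound is $O(\varepsilon^{-2})$ up to logarithmic factors, as for the unconstrained gradient method.

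### 6.3 Lower bounds

Both lower bounds use variables $x=(t,v)\in\mathbb R\times\mathbb R^\nu$, the objective $f=-t$, and the constraints

$$
0\le t\le1,\qquad -t^2\le v_i\le t^2,\quad i=1,\dots,\nu. \tag{6.1}
$$

Further constraints will reduce $\mathcal D$ to a nonempty union of arcs

$$
\Gamma_\omega=\{(t,t^2\omega):0\le t\le1\},\qquad\omega\in\{-1,1\}^\nu .
$$

Three facts then hold.

- At the origin, (6.1) forces $\mathcal L=\mathcal T=\mathbb R_+\times\{0\}$.
- At a feasible point with $t<1$, the tangent direction $(1,2t\omega)$ gives $\chi\ge1/2$. Hence a point $(t,v)$ at distance less than one from a feasible point with $\chi<1/2$ satisfies $\Gamma_{\operatorname{sign}v}\subset\mathcal D$. We call such a point *acceptable*.
- If $h=h(t,v)\le1$ and $\bar t$ is the projection of $t$ onto $[0,1]$, then $|t-\bar t|\le h$ and $|t^2-\bar t^2|\le3h$.

The first proof is a resisting-oracle argument in the style of [18].

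**Theorem 6.2** *Fix $p\ge1$. For every $\nu\ge1$ there is a family of $C^p$ problems in $\nu+1$ variables with the following properties. The origin is feasible, Abadie's condition holds at every feasible point, and (B) holds with $\gamma=1/(p+1)$, $\kappa=6$, $f_{\rm low}=-3$ and $M$ polynomial in $\nu$. Every deterministic method that returns an acceptable point on each member of the family needs at least $2^\nu-1$ evaluations on some member.*

*Proof* Put $s=p+1$. Choose $\varphi\in C^\infty(\mathbb R)$ with compact support in $(-1,1)$, with $\varphi(0)=1$, and with $0\le\varphi(\alpha)\le1-\alpha^2$ on $[-1,1]$. The function $\psi(q)=\prod_i\varphi(q_i)$ satisfies

$$
1-\psi(q)\ge\min\{1,\|q\|^2\}.
$$

For $\omega\in\{-1,1\}^\nu$, write $q=v/t^2-\omega$ and add to (6.1) the constraints

$$
t^{2s}\big(1-\psi(q)\big)=0,\qquad t^{2s}q_i\psi(q)=0,\quad i=1,\dots,\nu, \tag{6.2}
$$

whose left-hand sides are defined to be zero at $t=0$. Then $\mathcal D=\Gamma_\omega$. At a feasible point with $t>0$, the last $\nu$ constraints have gradients $t^{2s}\nabla q_i$. Their common kernel is the tangent line of $\Gamma_\omega$, so Abadie's condition holds.

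Consider the terms of (6.2) that contain $\psi$. By induction, each of their partial derivatives of order $j\le s$ is a sum of terms $t^\mu\Psi(v/t^2)$, where $\mu\ge2s-2j$ and $\Psi$ is smooth and supported in the cube of radius two. For fixed $p$, the number and size of these terms are polynomial in $\nu$. The derivatives of order at most $p$ thus extend continuously by zero to $t=0$, and those of order $p+1$ are bounded for $0<|t|\le3$. Since $S\subset\{|t|\le3,\ \|v\|\le6\}$, the smoothness requirements of (B) follow.

The error bound is immediate at points of $S$ with $h>1$, so let $h\le1$. If $t=0$ or $\|q\|\ge1$, then $t^{2s}\le h$, and $\|v-t^2\omega\|\le2t^2+h\le3h^{1/s}$. Otherwise

$$
\|v-t^2\omega\|^s=t^{2s}\|q\|^s\le t^{2s}\|q\|^2\le h .
$$

In both cases the distance from $(t,v)$ to $(\bar t,\bar t^2\omega)$ is at most $6h^{1/s}$.

Finally, answer every query as though $\psi$ were identically zero. The answer at $(t,v)$ is correct for every $\omega$ except possibly $\omega=\operatorname{sign}v$. After at most $2^\nu-2$ queries, two vectors $\omega$ are still consistent with all the answers. No point is acceptable for both. □

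So the hypothesis $\gamma>1/(p+1)$ of Theorem 6.1 is sharp. For $p=1$, the theorem also shows that a cost exponential in $n$, as in the first-order version, is unavoidable at exponent $1/2$ for data with Lipschitz gradients. Our last result concerns the computational cost when the data are given explicitly.

**Theorem 6.3** *Consider polynomial problems of degree at most four with the following properties: the origin is feasible, Abadie's condition holds at every feasible point, there is no infeasible stationary point, and $\operatorname{dist}(x,\mathcal D)\le5\sqrt{h(x)}$ whenever $h(x)\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every such problem with compact feasible set, a point at distance less than one from a KKT point.*

*Proof* Given a list of triples $\{i,j,l\}$, it is NP-complete to decide whether some $\omega\in\{-1,1\}^\nu$ satisfies $\omega_i+\omega_j+\omega_l=-1$ for every triple [22]. Add to (6.1) the constraints

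$$
v_i^2=t^4\quad(i=1,\dots,\nu),\qquad v_i+v_j+v_l=-t^2\quad\text{for every triple}.
$$

Suppose the instance has a solution. Then $\mathcal D$ is the union of the arcs $\Gamma_\omega$ over all solutions $\omega$. For $t>0$, linearizing the equations $v_i^2=t^4$ gives the tangent line of the arc, so Abadie's condition holds.

Each $g_j$ other than $t-1$ is homogeneous of positive degree when $t$ has weight one and $v$ has weight two. Hence every violated constraint, including $t\le1$, has a negative derivative in the direction $(-t,-2v)$. So there is no infeasible stationary point.

Let $h=h(t,v)\le1$, and let $\omega$ be a sign vector of $v$. Since $(|v_i|-t^2)^2\le|v_i^2-t^4|$, we have $\|v-t^2\omega\|\le\sqrt h$. If $\omega$ is a solution, the distance to $(\bar t,\bar t^2\omega)$ is at most $4\sqrt h$. Otherwise a violated triple gives $2t^2\le h+3\sqrt h$, so $t^2\le2\sqrt h$ and $\|v\|\le3\sqrt h$. The distance to $(\bar t,\bar t^2\omega')$ is then at most $5\sqrt h$ for any solution $\omega'$.

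The problem therefore has all the stated properties. A point at distance less than one from a KKT point is acceptable, so its signs solve the instance. Running the supposed algorithm up to its time bound and checking these signs would decide solvability in polynomial time. □

## 7 Conclusion

A search with repeated corrections allows an SQP method without a penalty function or a filter to reach KKT points under Guignard's condition, provided that the product of the error bound exponent and an available order is at least one. This product is also an order of stationarity attained at the accumulation points. Gradients and convex subproblems suffice at exponent $1/2$, and for analytic data the error bound is automatic. The guarantee has a cost that cannot be removed in general. It remains to identify classes of degenerate constraints for which the corrections can be computed efficiently.
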